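\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Rate versus Subpacketization in Linear Multi-Message Private Computation with Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-message private computation (MM-PC), a user retrieves $P$ linear combinations of $K$ files replicated on $N$ non-colluding servers, and no server may learn which combinations are requested. We ask how large the subpacketization $L$, the number of symbols per file, has to be. We consider zero-error schemes over arbitrary finite fields when every linear combination may be requested, $N$ is fixed, $K\to\infty$ and $P/K\to\alpha\in(0,1)$. Let $x=(N-1)(1-\alpha)/\alpha$. We show that the best asymptotic rate of linear schemes is $(N-1)/(N-e^{-x})$, and that linear schemes with $L$ polynomial in $K$ cannot attain it. The least exponent of $K$ with which they come within $\epsilon$ of it is $(1+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. Our scheme has $L=O(K^{d-1})$ and approaches the rate $(N-1)/(N-p_d(x))$, where $p_d(x)$ is the probability that an M/M/$d$ queue with load $x$ is empty. For $L=o(K^d)$, this rate is optimal among linear schemes whose interference is asymptotically aligned across the servers. For $d=1$ it is optimal among all schemes, linear or not.
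\end{abstract}

\section{Introduction}

Private information retrieval (PIR) lets a user obtain one of $K$ files, replicated on $N$ non-colluding servers, without telling any server which one. Sun and Jafar found its capacity in~\cite{sj17}. In \textbf{private computation (PC)}~\cite{sj19,mm18} the user wants one of $M$ linear combinations of the files, and the capacity is the same as for PIR~\cite{sj19}. In \textbf{multi-message PIR (MM-PIR)}~\cite{bu18} the user wants $P$ files. The capacities of PIR and PC tend to $1-1/N$ as the library grows, but MM-PIR keeps a constant advantage over this value when $P$ is proportional to $K$.

Gholami {\it et al.}~\cite{gholami} combined the two extensions into \textbf{multi-message private computation (MM-PC)}, where the user wants $P$ of the $M$ combinations. They determined the capacity within a factor of $2$ and gave a scheme that outperforms repeated PC for many parameters. That scheme splits each file into at least $N2^{M-P}$ symbols. They left two problems open: to prove a converse specific to MM-PC, and to find schemes with low subpacketization. The known schemes with low subpacketization that handle all linear combinations either download the whole library or have rate at most $1-1/N$~\cite{shah,zhu}.

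Subpacketization is better understood when the user requests files. For PIR, $N-1$ symbols per file suffice to achieve the capacity~\cite{tsc19}; see~\cite{zhangxu} for lower bounds with colluding servers. For MM-PIR with $P\ge K/2$, $N^2$ symbols of a large enough field suffice~\cite{bu18}. Other MM-PIR regimes are studied in~\cite{whs22,heid26}, and structured families of file requests in~\cite{issa26}. This paper addresses both problems of~\cite{gholami} for large libraries, and finds that linear combinations behave very differently from files.

\paragraph*{Contributions}
We consider zero-error schemes with fixed $N$, $K\to\infty$ and $P/K\to\alpha\in(0,1)$, over arbitrary finite fields. The scheme works for every list of candidate combinations. The converses assume that the list contains all combinations.
\begin{itemize}
\item For each $d\ge1$ we construct a linear scheme with subpacketization $O(K^{d-1})$, independent of $M$, whose limiting rate has a closed form.
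\item We find the best asymptotic rate of linear schemes, and prove that they need superpolynomial subpacketization to attain it. We also find, to first order as $\epsilon\to0$, the exponent of $K$ that they need to come within $\epsilon$ of it.
\item For linear schemes with asymptotically aligned interference we find the exact trade-off. It is a staircase that jumps only at integer powers of $K$. We have not been able to remove the alignment assumption from this exact statement, except on the first step.
\item On the first step we prove a converse for all schemes, including nonlinear ones. With subpacketization $o(K)$, nothing asymptotically beats the better of the two simple options above.
\end{itemize}

The scheme is written in the exterior algebra, whose alternating signs play the role of the sign assignments in~\cite{sj19,wan21,gholami}. It also uses an injective map that Landsberg and Ottaviani~\cite{lo15} found in their study of matrix multiplication. The linear converses rest on a linear-algebraic set-pair argument in the spirit of Bollob\'as's theorem~\cite{bollobas}, which we carry over to small fields by the method of multiplicities~\cite{dkss}.

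\noindent{\bf Notation:} We write $[a]=\{1,\dots,a\}$ and $(y)^+=\max\{y,0\}$. Entropies and $\log$ are to base $q$.

\section{Problem Setting}

Each of $N\ge2$ servers stores $K$ independent uniform files in $\F_q^L$. They are the rows of a matrix $W\in\F_q^K\otimes\F_q^L$. We call $L$ the \emph{subpacketization}; longer files are handled by repeating a scheme. The user wants $P$ linearly independent combinations of the files. Only the span of their coefficient vectors matters, so a \emph{demand} is a $P$-dimensional subspace $\cD$ of $\F_q^K$, and $W_{\cD}$ denotes the corresponding combinations. Every such subspace may be demanded. This is the model of~\cite{gholami} with the full list of messages, and a scheme for it serves every shorter list. We put $t=K-P$.

The user draws queries $Q_1,\dots,Q_N$ depending on $\cD$ but not on $W$. Server $n$ returns a function $A_n$ of $(Q_n,W)$, a string over $\F_q$ whose length is determined by $Q_n$. Two constraints must hold.
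\begin{itemize}
\item \emph{Decodability:} the queries, the answers and $\cD$ determine $W_{\cD}$. Since $L$ is finite, we require zero error.
\item \emph{Privacy:} for each $n$, the distribution of $Q_n$ does not depend on $\cD$.
\end{itemize}
Let $D$ be the expected total length of the answers. The rate $R$ and the \emph{saving} $p$ are defined by
\begin{align}
R=\frac{PL}{D}=\frac{N-1}{N-p}. \label{eq:rate}
\end{align}

A scheme is \emph{linear} if each $A_n$ is $\F_q$-linear in $W$ for every value of $Q_n$. The \emph{misalignment} of a scheme is
\begin{align}
\mu=\frac1{PL}\sum_{n=1}^N H(A_1,\dots,A_N\mid A_n,W_{\cD},Q_1,\dots,Q_N,\cD),
\end{align}
with $\cD$ uniform. Thus $\mu=0$ means that all servers send the same interference: once the demanded combinations are known, any one answer determines the others.

Throughout, we fix $N$ and a sequence of parameters $(K,P,q)$ with $K\to\infty$ and $P/K\to\alpha\in(0,1)$. The field may be fixed or may vary with $K$. We put
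\begin{align}
x=\lim\frac{(N-1)t}{P}=\frac{(N-1)(1-\alpha)}{\alpha}.
\end{align}

Two simple schemes serve as references. Downloading the library has saving $1-x+o(1)$. The \emph{basic scheme}, adapted from~\cite{shah}, cuts each file into $N-1$ parts. Server $N$ returns a uniformly random combination of all $K(N-1)$ parts, and server $n<N$ returns the same combination plus part $n$ of a demanded message. Running it $P$ times gives $L=N-1$, $p=0$ and $\mu=0$.

\section{Main Results}

For an integer $d\ge1$, define
\begin{align}
p_d(x)=\frac{(d-x)^+}{\sum_{j=0}^{d-1}(d-j)\,x^j/j!}. \label{eq:pd}
\end{align}
For example, $p_1(x)=(1-x)^+$ and $p_2(x)=(2-x)^+/(2+x)$. For $x<d$, an equivalent form is
\begin{align}
\frac1{p_d(x)}=\sum_{j=0}^{d-1}\frac{x^j}{j!}+\frac{x^d}{d!}\cdot\frac1{1-x/d}. \label{eq:erlang}
\end{align}
This is Erlang's formula for the probability that an M/M/$d$ queue is empty~\cite{kleinrock}. It gives
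\begin{align}
e^{-x}-p_d(x)\le 2x^d/d!\qquad\text{for } d\ge 2x. \label{eq:gap}
\end{align}

\begin{theorem}[Proposed scheme]\label{thm:scheme}
For every $d\ge1$ and $\epsilon>0$ there is a constant $C=C(N,\alpha,d,\epsilon)$ such that, for all large $K$, some linear scheme has
\begin{align}
L\le CK^{d-1},\qquad p\ge p_d(x)-\epsilon,\qquad \mu\le\epsilon.
\end{align}
\end{theorem}

The scheme is described in Section~\ref{sec:general} and analyzed in Appendix~\ref{app:scheme}.

\begin{theorem}[Converse for linear schemes]\label{thm:linear}
Every sequence of linear schemes has $\limsup p\le e^{-x}$. Moreover, there is a constant $c=c(N,\alpha)>0$ such that, for every $d\ge1$, every sequence of linear schemes with $L=o(K^d)$ has
\begin{align}
\limsup p\le e^{-x}-(c/d)^d.
\end{align}
\end{theorem}

The proof is in Appendices~\ref{app:forms} and~\ref{app:linear}. The two theorems together give our main conclusion.

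\begin{corollary}[Subpacketization exponent of linear schemes]\label{cor:exp}
The largest limiting rate of linear schemes is $R_{\rm lin}=(N-1)/(N-e^{-x})$. It can be attained with $L\le K^{g(K)}$ for any $g(K)\to\infty$, but not with $L=K^{O(1)}$. Let $\gamma(\epsilon)$ be the infimum of the $\gamma\ge0$ for which some sequence of linear schemes has $L=O(K^\gamma)$ and $\liminf R\ge R_{\rm lin}-\epsilon$. Then
\begin{align}
\gamma(\epsilon)=(1+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\qquad\text{as }\epsilon\to0.
\end{align}
\end{corollary}

\begin{proof}
For the first two claims, use Theorem~\ref{thm:linear}, and let $d$ grow slowly enough in Theorem~\ref{thm:scheme}. A rate gap $\epsilon$ corresponds to a saving gap $\epsilon'=\Theta(\epsilon)$. By~\eqref{eq:gap}, $\gamma(\epsilon)\le d-1$ if $d\ge2x$ and $2x^d/d!<\epsilon'$. By Theorem~\ref{thm:linear}, $\gamma(\epsilon)\ge d$ if $(c/d)^d>\epsilon'$. Both thresholds are $\exp(-d\ln d+O(d))$.
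\end{proof}

\begin{theorem}[Exact trade-off for aligned linear schemes]\label{thm:aligned}
Let $d\ge1$. Every sequence of linear schemes with $L=o(K^d)$ and $\mu\to0$ has $\limsup p\le p_d(x)$.
\end{theorem}

Hence, for $d-1<\gamma<d$, the best limiting rate of linear schemes with $L\le K^\gamma$ and $\mu\to0$ is exactly $(N-1)/(N-p_d(x))$. For $d=1$, neither linearity nor alignment is needed.

\begin{theorem}[Converse for all schemes with short files]\label{thm:short}
Every scheme, linear or not, satisfies
\begin{align}
D\ge L\min\Big\{K,\frac{NP}{N-1}\Big\}-5L^2.
\end{align}
In particular, $L=o(K)$ implies $\limsup p\le p_1(x)$.
\end{theorem}

Theorems~\ref{thm:aligned} and~\ref{thm:short} are proved in Appendices~\ref{app:aligned} and~\ref{app:short}.

\begin{remark}[Files versus combinations]
Table~\ref{tab:rates} lists the rates for $N=2$ and $P=K/2$. Most of the gain available to linear schemes is already obtained with $L=O(K)$. If only files are requested, the rate $2/3$ is achievable with $L=4$ over a large enough field~\cite{bu18}. If all combinations may be requested, any fixed rate above $1/2$ needs $L=\Omega(K)$, by Theorem~\ref{thm:short}.
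\end{remark}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Subpacketization & $O(1)$ & $O(K)$ & $O(K^2)$ & $O(K^3)$ & $K^{\omega(1)}$\\
\hline
Rate approached & $1/2$ & $3/5$ & $11/18\approx0.6111$ & $49/80=0.6125$ & $1/(2-e^{-1})\approx0.6127$\\
\hline
\end{tabular}
\caption{Rates of the proposed scheme for $N=2$ and $P=K/2$.}
\label{tab:rates}
\end{table}

\section{The Proposed Scheme Through an Example}

Let $N=2$, $K=3$ and $P=2$. The files are $a,b,c$, and the user wants $y=a+\gamma c$ and $z=b+\delta c$ for secret scalars $\gamma,\delta$. We take $L=6$.

\textbf{Step 1: Random coordinates.} The user picks a uniformly random coordinate system on $\F_q^6$, the same for all files. Subscripts $1,\dots,6$ refer to these coordinates.

\textbf{Step 2: Hiding the coefficients.} Server 1 receives the coordinate system in which, for every file $w$, the coordinates $w_3,w_4$ are replaced by $w_3'=w_3+\gamma w_5$ and $w_4'=w_4+\delta w_5$. Server 2 receives the one in which $w_1,w_2$ are replaced by $w_1'=w_1+\gamma w_6$ and $w_2'=w_2+\delta w_6$. Each server sees a uniformly random coordinate system, so it learns nothing about $\gamma,\delta$.

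\textbf{Step 3: Answers.} The servers return
\begin{align*}
\text{Server 1:}&\quad c_1,\ c_2,\quad a_1,\ a_2,\ b_1,\ b_2,\quad c_3'+a_5,\quad c_4'+b_5,\\
\text{Server 2:}&\quad c_3,\ c_4,\quad a_3,\ a_4,\ b_3,\ b_4,\quad c_1'+a_6,\quad c_2'+b_6.
\end{align*}
The uncoded symbols give the first four coordinates of $y$ and $z$. The four sums equal $c_3+y_5$, $c_4+z_5$, $c_1+y_6$ and $c_2+z_6$, so they give the other two.

\begin{remark}[Rate]
The rate is $12/16=3/4$. For the same $N,K,P$ and $M=5$ messages, the scheme of~\cite{gholami} has rate $17/23$ and $L=68$. Five messages give at most ten demands. For $q>10$ we can choose the basis $a,b,c$ with $c$ outside all of them, and then the example covers every demand.
\end{remark}

Here the undesired part consists of the single file $c$. In general it consists of $t$ files, each with its own secret coefficients, and one change of coordinates must absorb all of them. The exterior algebra makes this possible.

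\section{The Proposed Scheme: The General Case}\label{sec:general}

If $x\ge d$, the basic scheme proves Theorem~\ref{thm:scheme}. So assume $x<d$. The construction has three integer parameters $s$, $J>d$ and $b$, which will not depend on $K$. We work over $\F=\F_{q^s}$ and regard each file as a vector in $\F^{L_0}$, so that $L=sL_0$.

\textbf{Step 1: A public basis.} Write $\cD_\F$ for the $\F$-span of a demand $\cD$, and let $k=\lceil K/\sqrt s\,\rceil$.

\begin{lemma}\label{lem:basis}
If $Pt\ge2$, there is a $t$-dimensional subspace $\cX\subset\F^K$ with $\dim(\cX\cap\cD_\F)<k$ for every demand $\cD$.
\end{lemma}

Fix a basis of $\cX$ and extend it to a basis of $\F^K$. Let $X_1,\dots,X_t$ and $Z_1,\dots,Z_P$ be the corresponding combinations of the files. The user chooses a complement of $\cX\cap\cD_\F$ in $\cD_\F$ and extends it to a complement of $\cX$ in $\F^K$. The latter has a basis of the form
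\begin{align}
Y_v=Z_v+\sum_{a=1}^t\Gamma_{va}X_a,\qquad v\in[P],
\end{align}
for a secret matrix $\Gamma$. Steps 2--5 retrieve $Y_1,\dots,Y_P$, and Step 6 retrieves the rest.

\textbf{Step 2: Levels.} Let $\Lambda^i$ be the $i$th exterior power of $\F^t$, of dimension $\binom ti$, with $\Lambda^{-1}=0$. Let $e_1,\dots,e_t$ be the standard basis of $\F^t$. For $\xi=(\xi_1,\dots,\xi_t)$ with $\xi_a\in\Lambda^{i-1}$, put
\begin{align}
\Omega(\xi)=\sum_{a=1}^te_a\wedge\xi_a\in\Lambda^i.
\end{align}
When each $\xi_a$ is a tuple of elements of $\Lambda^{i-1}$, we apply $\Omega$ entry by entry.

Level $j\in\{0,\dots,J\}$ has degree $d_j=\min\{j,d\}$ and multiplicity $c_j$, where $c_J=b$ and
\begin{align}
c_{j-1}=\begin{cases}
\big\lceil Pc_j/(N-1)\big\rceil, & j\le d,\\[2pt]
\big\lceil d\,\lceil Pc_j/(t-d+1)\rceil/(N-1)\big\rceil, & j>d.
\end{cases} \label{eq:mult}
\end{align}
Let $E_j=(\Lambda^{d_j-1})^{c_j}$, so that $E_0=0$. We identify $\F^{L_0}$ with $\bigoplus_{j}E_j^N$. Thus
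\begin{align}
L_0=N\sum_{j=1}^Jc_j\binom t{d_j-1}. \label{eq:L0}
\end{align}
The user draws a uniform $\Pi\in GL_{L_0}(\F)$. For any combination $U$ of the files, $U^{j,n}\in E_j$ denotes piece $n$ at level $j$ of $\Pi U$, and $U^{j,-n}$ denotes the other $N-1$ pieces at that level. We write $X^{j,n}=(X_a^{j,n})_{a\in[t]}$, and similarly for $Y$ and $Z$.

\textbf{Step 3: Links.} The desired symbols of level $j$ will be added to the interference of level $j-1$. For $j\in[J]$ we define a public linear map
\begin{align}
\Psi_j:E_j^P\to(\Lambda^{d_{j-1}})^{(N-1)c_{j-1}}.
\end{align}
If $j\le d$, the input consists of $Pc_j$ elements of $\Lambda^{j-1}$, and $\Psi_j$ simply lists them. If $j>d$, it consists of $Pc_j$ elements of $\Lambda^{d-1}$. We split them into groups of size $t-d+1$, padding with zeros, and map each group by
\begin{align}
(y_0,\dots,y_{t-d})\mapsto\Big(\sum_{l=0}^{t-d}e_{i+l}\wedge y_l\Big)_{i\in[d]}. \label{eq:hankel}
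\end{align}
In both cases the output fits by~\eqref{eq:mult}, and unused entries are zero.

\begin{lemma}\label{lem:link}
Each $\Psi_j$ is injective. For every $\Gamma$ there are linear maps $\Xi_j:E_j\to E_{j-1}^{N-1}$ and $\Theta_j$ such that, for all $\xi\in E_j^t$,
\begin{align}
\Psi_j(\Gamma\xi)=\Theta_j\Omega(\xi)+\Omega(\Xi_j\xi). \label{eq:link}
\end{align}
Here $(\Gamma\xi)_v=\sum_a\Gamma_{va}\xi_a$ and $(\Xi_j\xi)_a=\Xi_j\xi_a$.
\end{lemma}

The point of~\eqref{eq:link} is that the same map $\Xi_j$ acts on every file, so it can be hidden in a change of coordinates.

\textbf{Step 4: Queries.} Let $S_n$ be the linear map on $\F^{L_0}$ that, for every $j\in[J]$, adds $\Xi_j$ of piece $(j,n)$ to the pieces $(j-1,-n)$. It leaves all pieces $(j,n)$ unchanged, so it is invertible. The query to server $n$ is the matrix $S_n\Pi$.

\textbf{Step 5: Answers.} Server $n$ applies the matrix it received to every $X_a$ and $Z_v$, and cuts the results $\tilde X_a,\tilde Z_v$ into pieces. For every $j\in[J]$ it returns
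\begin{align}
\Omega(\tilde X^{j,n})\qquad\text{and}\qquad\Omega(\tilde X^{j-1,-n})+\Psi_j(\tilde Z^{j,n}). \label{eq:answer}
\end{align}

\textbf{Step 6: The remainder.} The user runs the basic scheme over $\F$ exactly $k$ times, with fresh randomness and with files padded by zeros if needed. The requests are a basis of $\cX\cap\cD_\F$, followed by zero vectors.

Appendix~\ref{app:scheme} proves the two lemmas, decodability and privacy, and computes the rate.

\section{Conclusion}

For large libraries in which any combinations may be requested and $P$ is proportional to $K$, we found the best asymptotic rate of zero-error linear MM-PC schemes. We also found, to first order, the subpacketization exponent needed to approach it. For asymptotically aligned linear schemes we found the whole trade-off. It remains open whether Theorem~\ref{thm:aligned} holds without alignment for $d\ge2$, and whether nonlinear schemes can do better in this regime once $L=\Omega(K)$.

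\appendices

\section{Proof of Theorem~\ref{thm:scheme}}\label{app:scheme}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
We may assume $k\le\min\{P,t\}$. Over a field of size $\ell$, an $n$-dimensional space has at most $4\ell^{i(n-i)}$ subspaces of dimension $i$. Hence there are at most $4q^{Pt}$ demands, and each $\cD_\F$ has at most $4q^{sk(P-k)}$ subspaces of dimension $k$. A uniformly random $\cX$ contains a given one with probability at most $q^{-skP}$. Since $sk^2\ge K^2\ge4Pt$, the probability of failure is at most $16q^{Pt-sk^2}\le16q^{-3Pt}<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
Injectivity needs a proof only for~\eqref{eq:hankel}. Over $\mathbb C$ it is due to~\cite[Sec.~3]{lo15}; the following argument works over every field. Embed $\Lambda^r$ in $\F[z_1,\dots,z_r]$ by $e_{a_1}\wedge\dots\wedge e_{a_r}\mapsto\det(z_h^{a_g})_{g,h}$. By Laplace expansion, output $i$ of~\eqref{eq:hankel} becomes $\sum_{h=1}^dz_h^if_h$, where
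\begin{align*}
f_h=(-1)^{h-1}\sum_lz_h^l\,y_l(z_1,\dots,z_{h-1},z_{h+1},\dots,z_d).
\end{align*}
The matrix $(z_h^i)_{i,h\in[d]}$ is nonsingular over $\F(z_1,\dots,z_d)$. So if all outputs vanish, then $f_1=0$. Comparing powers of $z_1$ gives $y_l=0$ for all $l$.

For~\eqref{eq:link}, let $\gamma$ be a row of $\Gamma$ and let $\partial_\gamma:\Lambda^i\to\Lambda^{i-1}$ be contraction by $\gamma$. It satisfies $\partial_\gamma(e_a\wedge y)=\gamma_ay-e_a\wedge\partial_\gamma y$. For $\xi_1,\dots,\xi_t\in\Lambda^i$, summing over $a$ and then multiplying by $e_l$ gives
\begin{align}
\sum_a\gamma_a\xi_a&=\partial_\gamma\Omega(\xi)+\Omega(\partial_\gamma\xi),\\
e_l\wedge\sum_a\gamma_a\xi_a&=e_l\wedge\partial_\gamma\Omega(\xi)+\Omega(-e_l\wedge\partial_\gamma\xi).
\end{align}
Every entry of $\Psi_j(\Gamma\xi)$ is a sum of left-hand sides of the first kind if $j\le d$, and of the second kind if $j>d$. Collecting the right-hand sides defines $\Theta_j$ and $\Xi_j$.
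\end{proof}

\textbf{Privacy.} The matrix $S_n\Pi$ is uniform on $GL_{L_0}(\F)$ for every demand. The queries of Step 6 are uniform and independent of it.

\textbf{Decodability.} The first answer in~\eqref{eq:answer} is $\Omega(X^{j,n})$, so the user learns these for all $j$ and $n$. By~\eqref{eq:link}, the second is
\begin{align}
\Omega(X^{j-1,-n})+\Omega(\Xi_jX^{j,n})+\Psi_j(Z^{j,n})
=\Omega(X^{j-1,-n})-\Theta_j\Omega(X^{j,n})+\Psi_j(Y^{j,n}). \label{eq:decode}
\end{align}
The user cancels the first two terms and inverts $\Psi_j$. This yields every piece of every $Y_v$. Together with Step 6, it yields $W_{\cD}$.

\textbf{Subpacketization.} For fixed $J$ and $b$, \eqref{eq:mult} gives $c_j=O(K^{d-d_j})$. Hence $L=O(K^{d-1})$ by~\eqref{eq:L0}.

\textbf{Rate.} Put $w_j=c_j\binom t{d_j}$. Step 5 downloads $D_0=N\sum_{j=1}^J\big(w_j+(N-1)w_{j-1}\big)$ symbols of $\F$. Fix $J$, let $K\to\infty$, and then let $b\to\infty$. The rounding in~\eqref{eq:mult} becomes negligible, and
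\begin{align}
\frac{w_j}{w_{j-1}}\to\frac x{d_j},\qquad
\frac{Pc_j\binom t{d_j-1}}{(N-1)w_{j-1}}\to1.
\end{align}
For $j>d$, the second limit uses $d\binom td=(t-d+1)\binom t{d-1}$. Let $\lambda_0=1$ and $\lambda_j=\lambda_{j-1}x/d_j$. Then $PL_0/w_0\to N(N-1)\sum_{j<J}\lambda_j$, and the saving before Step 6 is
\begin{align}
N-\frac{(N-1)D_0}{PL_0}\to\frac{1-\lambda_J}{\sum_{j<J}\lambda_j}.
\end{align}
Since $x<d$, we have $\lambda_J\to0$ as $J\to\infty$, and the right-hand side tends to $p_d(x)$ by~\eqref{eq:erlang}. Step 6 downloads at most $3kL$ symbols of $\F_q$, which lowers the saving by $O(1/\sqrt s)+o(1)$.

\textbf{Misalignment.} Given $W_{\cD}$, the $Y_v$ and the answers of Step 6 have total entropy at most $4kL$. Given the $Y_v$, \eqref{eq:decode} shows that the answer of one server in Step 5 determines $\Omega(X^{j,m})$ for all $j<J$ and all $m$. At most $Nw_J$ further symbols of $\F$ then determine all answers of Step 5. Therefore
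\begin{align}
\mu\le\frac{N(4kL+Nsw_J)}{PL},
\end{align}
which in the same limit is $O(1/\sqrt s+\lambda_J)$. Choosing $s$ and $J$ large, and then $b$ large, proves Theorem~\ref{thm:scheme}.

\section{Three Lemmas on Matrices of Linear Forms}\label{app:forms}

In this appendix $G(u)$ is a matrix with $\ell$ columns, whose entries are linear forms in a $K$-vector $u$ over some field containing $\F_q$. \emph{Random} vectors are independent and uniform in $\F_q^K$. \emph{Generic} vectors have independent indeterminates as coordinates, and dimensions involving them are taken over the field of rational functions.

The first lemma is an averaged, finite-field substitute for a standard fact: the tangent directions to the matrices of a given rank map the kernel into the image (see, e.g.,~\cite{draisma}).

\begin{lemma}\label{lem:pair}
For random $u,v$,
\begin{align}
\E\rank\big(G(v)|_{\ker G(u)}\big)\le\E\rank G(v)-\E\rank\big(G(v)\bmod\im G(u)\big).
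\end{align}
\end{lemma}

\begin{proof}
If $G(u)e=0$, then $G(v)e=G(v-u)e$ lies in $\im G(v)\cap\im G(v-u)$. The pair $(v,v-u)$ has the same distribution as $(v,u)$. So the expected dimension of this intersection is the right-hand side.
\end{proof}

The second lemma says that many random vectors behave almost generically, even over $\F_2$.

\begin{lemma}\label{lem:transfer}
Let $g(a,b)$ be the expected dimension of the sum of the images of $G$ at $a$ generic and $b$ random vectors. Then $g(0,s)\le g(s,0)\le g(0,s)+3\ell\sqrt s$.
\end{lemma}

\begin{proof}
The first inequality holds because specialization cannot increase rank. For the second we use the multiplicity Schwartz--Zippel lemma~\cite{dkss}: a nonzero polynomial of degree $\rho$ has average vanishing multiplicity at most $\rho/q$ on $\F_q^K$. Suppose that a matrix of linear forms has generic rank $\rho$. A nonzero $\rho\times\rho$ minor vanishes with multiplicity at least $\rho-\rho'$ wherever the matrix has rank $\rho'$. Hence the generic rank is at most twice the expected rank at a random vector.

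Put $\iota(a,b)=g(a,b+1)-g(a,b)\in[0,\ell]$. Let $\bar G$ be $G$ modulo its images at $a$ generic and $b$ random vectors. For a new generic $z$ and a new random $u$,
\begin{align*}
\rank\bar G(z)\le\rank\bar G(u)+\rank\big(\bar G(z)|_{\ker\bar G(u)}\big).
\end{align*}
Apply the previous paragraph and then Lemma~\ref{lem:pair} to the last term. This gives
\begin{align*}
g(a+1,b)\le g(a,b+1)+2\big(\iota(a,b)-\iota(a,b+1)\big).
\end{align*}
Let $w=\lceil\sqrt s\,\rceil$ and $\Phi(a)=\frac1w\sum_{j=0}^{w-1}g(a,s-a+j)$. The error terms telescope, so $\Phi(a+1)\le\Phi(a)+2\ell/w$. Thus
\begin{align*}
g(s,0)\le\Phi(s)\le\Phi(0)+2s\ell/w\le g(0,s)+(w-1)\ell+2s\ell/w\le g(0,s)+3\ell\sqrt s. &\qedhere
\end{align*}
\end{proof}

The third lemma is where the subpacketization enters. If $\ell$ is small, a vector that stays in a generic span after any $d$ deletions lies in every slightly larger generic span.

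\begin{lemma}\label{lem:setpair}
Let $u_1,u_2,\dots$ be generic. For finite sets $S,U$ of indices, put
\begin{align*}
\cV(S)=\sum_{i\in S}\im G(u_i),\qquad \cV^{[d]}(U)=\bigcap_{I\subset U,\ |I|\le d}\cV(U\setminus I).
\end{align*}
If $\binom md>(d+1)\ell$, then $\cV^{[d]}(U)\subset\cV(S)$ whenever $|S|\ge|U|+m$.
\end{lemma}

\begin{proof}
We may take $|S|=|U|+m$. Permuting the indeterminates shows that the inclusion depends only on $|U|$, $|S|$ and $|S\cap U|$. Suppose that it fails. Among the failing pairs of these sizes, choose one with $A=S\cap U$ as large as possible. Then $i=|U\setminus S|\ge d+1$ by the definition of $\cV^{[d]}(U)$. The set $Y=(S\cup U)\setminus A$ has $n=2i+m$ elements.

For each $i$-subset $I$ of $Y$, put $U_I=A\cup I$ and $S_I=A\cup(Y\setminus I)$. The inclusion fails for $(U_I,S_I)$. So there are a vector $y_I\in\cV^{[d]}(U_I)$ and a functional $\zeta_I$ vanishing on $\cV(S_I)$ with $\zeta_I(y_I)=1$. If $I'\ne I$, then $|U_{I'}\cap S_I|>|A|$, and maximality gives $\zeta_I(y_{I'})=0$.

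All $\zeta_I$ vanish on $\cV(A)$. Hence the $y_I$ are independent in $\cV(A\cup Y)/\cV(A)$, which has dimension at most $n\ell$. But $d+1\le i\le n/2$, so their number is
\begin{align*}
\binom ni\ge\binom n{d+1}=\frac n{d+1}\binom{n-1}d>n\ell,
\end{align*}
a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\subsection{Interference spaces}

Consider a linear scheme. Draw random vectors $u_1,\dots,u_t$, and let $T$ be a uniformly random $t$-dimensional subspace of $\F_q^K$ containing them. Run the scheme for the demand $\cD=T^\perp$, which is uniform. The resulting distribution is invariant under permutations of the $u_i$. By privacy, each single $Q_n$ is independent of $(u_1,\dots,u_t,T)$.

Let $G_n$ be the answer map of server $n$ and let $G=(G_1,\dots,G_N)$. Write $G_n(u)$ for the map $e\mapsto G_n(u\otimes e)$ on $\F_q^L$, and likewise $G(u)$. Decodability means that
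\begin{align}
\ker G\subset T\otimes\F_q^L. \label{eq:kernel}
\end{align}
For $S\subset[t]$, define
\begin{align}
\cV(S)=\sum_{i\in S}\im G(u_i),\qquad\cV^n(S)=\sum_{i\in S}\im G_n(u_i)=\pi_n\cV(S),
\end{align}
where $\pi_n$ is the projection onto the answer of server $n$. Put $r=PL/(N-1)$ and $\beta=(N-1)/P$, and assume that $K$ is so large that $\beta<1$. For a random subspace $\cU$, let
\begin{align}
\phi(\cU)=1-\frac{\E\dim\cU}r,\qquad\text{and let}\qquad f(s)=\phi(\cV([s])).
\end{align}
By~\eqref{eq:kernel}, $\rank G=PL+\dim G(T\otimes\F_q^L)$. Also $\E\rank G\le D=PL+(1-p)r$. Hence
\begin{align}
p\le f(t). \label{eq:pf}
\end{align}

Let $k_n(s)$ be the dimension of the kernel of $\pi_n$ on $\cV([s])$, and let $\kappa(s)=\sum_n\E k_n(s)/(PL)$. Then $\kappa$ is nondecreasing. Moreover $\kappa(t)\le\mu$, since $\mu$ is the same expression for the larger space $G(T\otimes\F_q^L)$.

For $S_1,\dots,S_m\subset[s]$, put $\cI=\bigcap_l\cV(S_l)$ and $\cI^n=\bigcap_l\cV^n(S_l)$. Then $\pi_n\cI\subset\cI^n$, and
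\begin{align}
\dim\cI-\dim\pi_n\cI\le k_n(s),\qquad\dim\cI^n-\dim\pi_n\cI\le(m-1)k_n(s). \label{eq:proj}
\end{align}
The first bound is immediate. For the second, lift each $y\in\cI^n$ linearly to vectors $y_l\in\cV(S_l)$. The $m-1$ differences $y_l-y_1$ lie in the kernel of $\pi_n$, and if they all vanish then $y\in\pi_n\cI$.

\begin{lemma}[Decay]\label{lem:decay}
The following bounds hold, with implied constants depending only on $N$ and $\alpha$.
\begin{itemize}
\item[(a)] If $s+h\le t$, then $f(s+h)\le(1-\beta)^hf(s)-\big(1-(1-\beta)^h\big)\kappa(s)+O(1/K)$.
\item[(b)] If $\cI$ is as above and $\Delta\subset[s]$ is disjoint from every $S_l$, then
\begin{align*}
\phi(\cI+\cV(\Delta))\le(1-\beta)^{|\Delta|}\phi(\cI)+(m-1)\kappa(s)+O(1/K).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Delta_j$ consist of the first $j$ elements of $\Delta$. Put $\cU_j=\cI+\cV(\Delta_j)$ and $\cU^n_j=\cI^n+\cV^n(\Delta_j)$. Let $\iota_{n,j}\in[0,L]$ be the expected rank of $G_n(v)$ modulo $\cU_j^n$ for a fresh random $v$. It is nonincreasing in $j$.

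Fix $j<|\Delta|$, and let $u$ be the vector indexed by the next element of $\Delta$. The space $F=\{e:G(u)e\in\cU_j\}$ has dimension $L-\dim\cU_{j+1}+\dim\cU_j$. Draw fresh random vectors $v_1,\dots,v_P$ and put
\begin{align*}
F_i=\{e\in F:\ G_n(v_i)e\in\cU_j^n\text{ for all }n\}.
\end{align*}
Since $\pi_n\cU_j\subset\cU_j^n$, the space $F$ lies in the kernel of $G_n(u)$ modulo $\cU_j^n$. By privacy, $(u,v_i)$ is independent of $(G_n,\cU^n_j)$. So Lemma~\ref{lem:pair}, applied to each server separately, gives
\begin{align*}
\E\dim F_i\ge\E\dim F-\sum_n(\iota_{n,j}-\iota_{n,j+1}).
\end{align*}

Discard each $v_i$ that lies in the span of $T$ and the earlier ones. The expected number discarded is at most $\sum_{l\ge1}q^{-l}\le1$. The map $G$ sends $\bigoplus_iv_i\otimes F_i$, summed over the remaining $i$, into $\bigoplus_n\cU_j^n$. This space contains $\cU_j$, and by~\eqref{eq:kernel} the map stays injective modulo $\cU_j$. Therefore
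\begin{align*}
P\,\E\dim F\le\sum_n\E\dim\cU^n_j-\E\dim\cU_j+\delta_j,\qquad\delta_j=L+P\sum_n(\iota_{n,j}-\iota_{n,j+1}).
\end{align*}
Dividing by $Pr$ and using $L/r=\beta$, we obtain
\begin{align}
\phi(\cU_{j+1})\le(1-\beta)\phi(\cU_j)-\beta\nu_j+\frac{\delta_j}{Pr},\qquad
\nu_j=\frac1{PL}\sum_n\E\big(\dim\cU_j-\dim\cU_j^n\big). \label{eq:step}
\end{align}
The $\delta_j$ are nonnegative and sum to at most $(t+NP)L$. So they contribute $O(1/K)$ when~\eqref{eq:step} is iterated.

By~\eqref{eq:proj}, $\dim\cU_j^n\le\dim\pi_n\cU_j+(m-1)k_n(s)$. Hence $\nu_j\ge-(m-1)\kappa(s)$, which proves (b). For (a), take $\cI=\cV([s])$ and $\Delta=\{s+1,\dots,s+h\}$. Then $\nu_j=\kappa(s+j)\ge\kappa(s)$.
\end{proof}

From now on we use a fixed number of disjoint \emph{blocks} $B_1,B_2,\dots\subset[t]$ of a common size $b=\Theta(K)$.

\begin{lemma}\label{lem:blocks}
Suppose that $L=o(K^d)$. Let $U$ be a union of $s\ge d$ blocks, and let $S$ be a union of $s+1$ blocks. Let $\cI^n$ be the intersection of the spaces $\cV^n(U')$, over all $U'$ obtained by removing $d$ blocks from $U$. Then
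\begin{align*}
\E\big[\dim\cI^n-\dim(\cI^n\cap\cV^n(S))\big]=o(KL).
\end{align*}
\end{lemma}

\begin{proof}
Condition on $Q_n$. By privacy, the $u_i$ are still independent and uniform. Suppose first that they are replaced by generic vectors. Any $d$ indices of $U$ lie in at most $d$ blocks, and $\binom bd>(d+1)L$ for large $K$. So Lemma~\ref{lem:setpair} gives $\cI^n\subset\cV^n(S)$.

It remains to show that this replacement changes the expected dimension of any $\bigcap_{l=1}^m\cV^n(S_l)$ by $o(KL)$, where $m$ is fixed and each $S_l$ is a union of blocks. This dimension equals $\sum_l\dim\cV^n(S_l)$ minus the dimension of the image of $\bigoplus_l\cV^n(S_l)$ modulo the diagonal $\{(y,\dots,y)\}$. Each of these $m+1$ terms has the form
\begin{align*}
\dim\sum_a\sum_{i\in B_a}\im G^{(a)}(u_i),
\end{align*}
where $G^{(a)}$ is a matrix of linear forms with at most $mL$ columns. Replace the blocks one at a time, applying Lemma~\ref{lem:transfer} modulo the images of the other blocks. The total change is $O(L\sqrt K)$.
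\end{proof}

\subsection{Completion of the proof}

We may assume that $\limsup p$ is finite, and pass to a subsequence on which $p\to e^{-x}-\epsilon$. Since $(1-\beta)^t\to e^{-x}$, Lemma~\ref{lem:decay}(a) with $s=0$ and~\eqref{eq:pf} give $\epsilon\ge0$. This is the first claim of the theorem.

Put $\eta=\epsilon\max\{e^x,(1-e^{-x/2})^{-1}\}$. Applying Lemma~\ref{lem:decay}(a) from $0$ to $s$ and from $s$ to $t$ gives
\begin{align}
(1-\beta)^s-\eta-o(1)\le f(s)\le(1-\beta)^s+o(1),\qquad\kappa(\lfloor t/2\rfloor)\le\eta+o(1). \label{eq:tight}
\end{align}
We show that if $\eta$ is small, the spaces of $d+1$ blocks have a sizable intersection that is not contained in the span of other blocks. Lemma~\ref{lem:blocks} forbids this when $L=o(K^d)$.

Take $2d+3$ blocks of size $b=\lfloor t/(4d+6)\rfloor$ inside $[\lfloor t/2\rfloor]$, and let $\theta=\lim(1-\beta)^b=e^{-x/(4d+6)}$. Pass to a further subsequence on which the finitely many bounded quantities below converge. All relations that follow are between their limits.

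Let $A$ be empty or a block other than $B_1,\dots,B_m$, and put $a=1$ or $a=\theta$ accordingly. Define
\begin{align*}
\cI_m(A)=\bigcap_{l=1}^m\cV(A\cup B_l),\qquad\phi_m(A)=\phi(\cI_m(A)).
\end{align*}
The dimension formula for two subspaces gives
\begin{align}
\phi_{m+1}(A)=\phi_m(A)+\phi(\cV(A\cup B_{m+1}))-\phi(\cI_m(A)+\cV(B_{m+1})). \label{eq:modular}
\end{align}
By~\eqref{eq:tight} and Lemma~\ref{lem:decay}(b), we have $\phi_1(A)\ge a\theta-\eta$ and $\phi_{m+1}(A)\ge(1-\theta)\phi_m(A)+a\theta-m\eta$. By induction,
\begin{align}
\phi_m(A)\ge a\big(1-(1-\theta)^m\big)-m^2\eta. \label{eq:lower}
\end{align}
Next, $\cI_m(\emptyset)+\cV(B_{m+1})\subset\cI_m(B_{m+1})$. So~\eqref{eq:tight}--\eqref{eq:lower} give $\phi_{m+1}(\emptyset)\le\phi_m(\emptyset)+\theta(1-\theta)^m+m^2\eta$. Also $\phi_1(\emptyset)\le\theta$. For $\cI=\cI_{d+1}(\emptyset)$, summing over $m$ yields
\begin{align}
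\phi(\cI)\le1-(1-\theta)^{d+1}+d^3\eta. \label{eq:upper}
\end{align}

Now assume $L=o(K^d)$, and let $\Delta$ be the union of the last $d+2$ blocks. Lemma~\ref{lem:blocks} applies with $U=B_1\cup\dots\cup B_{d+1}$ and $S=\Delta$. Projecting onto server 1, we get
\begin{align*}
\E\dim(\cI+\cV(\Delta))&\le\E k_1(\lfloor t/2\rfloor)+\E\dim(\cI^1+\cV^1(\Delta))\\
&\le(N-1)\eta r+\E\dim\cV(\Delta)+o(KL).
\end{align*}
Together with~\eqref{eq:tight} and Lemma~\ref{lem:decay}(b), this gives
\begin{align*}
\theta^{d+2}-N\eta\le\phi(\cI+\cV(\Delta))\le\theta^{d+2}\phi(\cI)+d\eta.
\end{align*}
Since $\theta^{d+2}\ge e^{-x}$, comparison with~\eqref{eq:upper} shows that
\begin{align}
\big(1-e^{-x/(4d+6)}\big)^{d+1}\le\big(d^3+e^x(N+d)\big)\eta.
\end{align}
The left-hand side is at least $(c'/d)^{d+1}$ for some $c'=c'(x)>0$, and $\eta$ is a constant multiple of $\epsilon$. Hence $\epsilon\ge(c/d)^d$ for a suitable $c=c(N,\alpha)>0$. This proves Theorem~\ref{thm:linear}.

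\section{Proof of Theorem~\ref{thm:aligned}}\label{app:aligned}

We keep the notation of the first part of Appendix~\ref{app:linear}. Now $\kappa(t)\le\mu\to0$. We may pass to a subsequence on which $p\to p^*>0$, since otherwise there is nothing to prove. Fix a large integer $k$, take $k$ blocks of size $\lfloor t/k\rfloor$, and put $\theta=e^{-x/k}$.

For $i\le s\le k$, let $\mathcal J_i(s)$ be the intersection of the spaces $\cV(U')$, over all $U'$ obtained by removing $i$ blocks from $B_1\cup\dots\cup B_s$. Along a further subsequence, all limits $\omega_i(s)=\lim\phi(\mathcal J_i(s))$ exist. They are nondecreasing in $i$ and nonincreasing in $s$. By~\eqref{eq:pf}, they lie in $[p^*,1]$.

\textbf{Step 1: The sequence stalls at $i=d$.} The space $\mathcal J_{d+1}(s+d+2)$ is an intersection of a fixed number of spaces $\cV(S)$, where each $S$ consists of $s+1$ blocks. By Lemma~\ref{lem:blocks}, its version for server 1 contains the corresponding version of $\mathcal J_d(s)$, up to expected codimension $o(KL)$. By~\eqref{eq:proj}, passing between the joint spaces and those of server 1 changes expected dimensions by $o(KL)$. Hence $\omega_{d+1}(s+d+2)\le\omega_d(s)$, and so
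\begin{align*}
0\le\omega_{d+1}(s)-\omega_d(s)\le\omega_{d+1}(s)-\omega_{d+1}(s+d+2).
\end{align*}
Sum this over $s=k-j(d+2)$ for $j=1,\dots,\lfloor\sqrt k\rfloor$. The right-hand side telescopes to at most $1$. So for some $s\ge k-(d+2)\sqrt k$,
\begin{align}
0\le\omega_{d+1}(s)-\omega_d(s)\le1/\lfloor\sqrt k\rfloor. \label{eq:stall}
\end{align}
Fix this $s$ and write $\omega_i=\omega_i(s)$.

\textbf{Step 2: Counting supports.} Let $\mathcal Z_i$ be the space of functionals on $\mathcal J_0(s)=\sum_{a\le s}\cV(B_a)$ that vanish on $\mathcal J_i(s)$. It is spanned by the functionals that are nonzero on at most $i$ of the spaces $\cV(B_a)$. Starting from $\mathcal Z_0=0$, extend a basis of $\mathcal Z_{j-1}$ to a basis of $\mathcal Z_j$ by such functionals, for $j=1,2,\dots$. Counting their nonzero restrictions gives, for $0\le i\le d$,
\begin{align}
\sum_{a=1}^s\dim\big(\mathcal Z_{i+1}|_{\cV(B_a)}\big)\le\sum_{j=1}^{i+1}j\,(\dim\mathcal Z_j-\dim\mathcal Z_{j-1}). \label{eq:support}
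\end{align}

Let $\mathcal J'$ be defined like $\mathcal J_i(s-1)$, from the $s-1$ blocks other than $B_a$. Then $\mathcal J_{i+1}(s)\subset\mathcal J'$. So term $a$ on the left of~\eqref{eq:support} is
\begin{align*}
\dim\cV(B_a)-\dim\big(\cV(B_a)\cap\mathcal J_{i+1}(s)\big)\ge\dim(\mathcal J'+\cV(B_a))-\dim\mathcal J'.
\end{align*}
By Lemma~\ref{lem:decay}(b), the expectation of the right-hand side divided by $r$ is asymptotically at least $(1-\theta)\omega_i(s-1)\ge(1-\theta)\omega_i$. Since $\E\dim\mathcal Z_j/r\to\omega_j-\omega_0$, inequality~\eqref{eq:support} becomes
\begin{align}
s(1-\theta)\,\omega_i\le(i+1)\omega_{i+1}-\sum_{j=0}^i\omega_j. \label{eq:levels}
\end{align}

\textbf{Step 3: Solving the inequalities.} Let $k\to\infty$ along a subsequence on which $\omega_0,\dots,\omega_{d+1}$ converge, and use the same symbols for the limits. Then $s(1-\theta)\to x$ in~\eqref{eq:levels}, and $\omega_{d+1}=\omega_d$ by~\eqref{eq:stall}.

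The sums $\sigma_i=\sum_{j\le i}x^j/j!$ satisfy $(i+1)\sigma_{i+1}=x\sigma_i+\sum_{j\le i}\sigma_j$. So~\eqref{eq:levels} gives $\omega_i\ge\sigma_i\omega_0$ for $i\le d$, by induction. Finally, \eqref{eq:levels} with $i=d$ gives
\begin{align*}
(d-x)\,\omega_d\ge\sum_{j<d}\omega_j\ge p^*\sum_{j<d}\sigma_j=p^*\sum_{j<d}(d-j)\frac{x^j}{j!}.
\end{align*}
Since $0<\omega_d\le1$, this forces $x<d$ and $p^*\le p_d(x)$. This proves Theorem~\ref{thm:aligned}.

\section{Proof of Theorem~\ref{thm:short}}\label{app:short}

Let the demand be uniform, and put $T=\cD^\perp$. Given the queries, let $\mathcal C_n$ be the set of libraries for which server $n$ gives the same answer as for $W$. Let $\mathcal C=\bigcap_n\mathcal C_n$ and $h=\log|\mathcal C|$. Then $\E h$ is the entropy of $W$ given the demand, the queries and the answers, so
\begin{align}
\E h\ge KL-D. \label{eq:h}
\end{align}
By decodability, $\mathcal C\subset W+T\otimes\F_q^L$.

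For a subspace $F\subset\F_q^L$ of dimension $f$, put $h_n(F)=\log|\mathcal C_n\cap(W+\F_q^K\otimes F)|$. Let $m_n(F)$ be the number of $W'\in\mathcal C_n$ such that $W'-W$ has row space exactly $F$ and column space inside $T$. We need two estimates for each fixed $F$.

First, $T$ is independent of $(Q_n,W)$ by privacy. It contains a given $f$-dimensional space with probability at most $q^{-Pf}$. Hence
\begin{align}
\E\big[m_n(F)\,q^{Pf-h_n(F)}\big]\le1. \label{eq:first}
\end{align}
Second, condition on the demand, the queries and the coset $W+\F_q^K\otimes F$. Then the observed answer of server $n$ has probability $q^{h_n(F)-Kf}$, and the observed tuple of answers has probability at most $q^{h-Kf}$. The product of the marginal probabilities, divided by the joint probability, has expectation at most $1$. Hence
\begin{align}
\E\big[q^{\sum_nh_n(F)-(N-1)Kf-h}\big]\le1. \label{eq:second}
\end{align}

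There are at most $q^{L^2}$ subspaces $F$. So for each outcome we can choose one, $F^*$, that is the row space of $W'-W$ for at least $q^{h-L^2}$ members $W'$ of $\mathcal C$. Then $m_n(F^*)\ge q^{h-L^2}$ for all $n$. Put $f^*=\dim F^*$. Summing~\eqref{eq:first} and~\eqref{eq:second} over $F$ and applying Jensen's inequality gives
\begin{align*}
\E\big[h+Pf^*-h_n(F^*)\big]\le2L^2,\qquad\E\Big[\sum_nh_n(F^*)-(N-1)Kf^*-h\Big]\le L^2.
\end{align*}
Add the first inequality for all $n$ to the second, and divide by $N-1$. Since $0\le f^*\le L$,
\begin{align*}
\E h\le\Big(K-\frac{NP}{N-1}\Big)\E f^*+\frac{2N+1}{N-1}L^2\le\Big(K-\frac{NP}{N-1}\Big)^+L+5L^2.
\end{align*}
Together with~\eqref{eq:h}, this proves Theorem~\ref{thm:short}.

\end{document}
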